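# For Almost Every Source, the Optimal Entropy-Bounded Encoder Is Almost Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Ebrahimi, Chen and Khisti approach minimum entropy coupling with bottleneck in two stages. The encoder maximizes $I(X;T)$ subject to $H(T)\le R$, and the decoder then couples $T$ to a prescribed output distribution. They solve the first stage greedily and ask how much the separation loses. We determine what the best possible first stage achieves for a source drawn uniformly from the simplex on $n$ symbols.

At a fixed rate, the encoder optimum falls short of $R$ by $\exp(-(1+o(1))\,n\sqrt{2R\ln n})$, and every optimal encoder emits a single codeword with probability $1-(1+o(1))R/\ln n$. For any fixed nontrivial output distribution, the information reaching the output therefore tends to zero, with the same leading constant as for the greedy encoder, while the joint optimum has a positive limit. We find the whole trade-off: an encoder that attains a fraction $\theta$ of the optimal exponent leaves a usable rate of at most $(1-\theta^2)R$, and this is sharp. At rates proportional to $\ln n$, almost every source is asymptotically a worst case for separation. Finally, the greedy scheme for rate-limited Markov coding games needs a number of steps quadratic in the message length.

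## 1 Introduction

Let $X\to T\to Y$ be a Markov chain in which an encoder turns a source $X$ into a code $T$, and a decoder turns the code into an output $Y$. Ebrahimi, Chen and Khisti [1] proposed the following design problem for such a chain.

> **Minimum Entropy Coupling with Bottleneck (MEC-B)**
> $$\mathcal I_{\text{MEC-B}}(p_X,p_Y,R)=\max\{I(X;Y):\ X\to T\to Y,\ H(T)\le R,\ X\sim p_X,\ Y\sim p_Y\}.$$

Their method first chooses the encoder, without reference to $p_Y$, by solving a simpler problem.

> **Entropy-Bounded Information Maximization (EBIM)**
> $$\mathcal I_{\text{EBIM}}(p_X,R)=\max\{I(X;T):\ H(T)\le R,\ X\sim p_X\}.$$

The decoder is then a minimum entropy coupling (MEC) of $p_T$ and $p_Y$. Its value $\mathcal I_{\text{MEC}}(p_T,p_Y)$ is the largest $I(T;Y)$ with these marginals.

All alphabets are finite, the code alphabet may have any size, and encoders may be randomized. We measure information in nats and write $h$ for the binary entropy. An encoder is *feasible* if $H(T)\le R$, and *optimal* if it solves EBIM. Its *deficit* is $R-I(X;T)$, and the optimal deficit is
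$$\rho^*=R-\mathcal I_{\text{EBIM}}(p_X,R).$$
The *end-to-end value* $V(T)$ of an encoder is the largest $I(X;Y)$ over all decoders with $Y\sim p_Y$. Since $I(X;Y)\le I(T;Y)\le I(X;Y)+H(T|X)$,
$$\mathcal I_{\text{MEC}}(p_T,p_Y)-H(T|X)\ \le\ V(T)\ \le\ \mathcal I_{\text{MEC}}(p_T,p_Y).\tag{1}$$
The MEC decoder achieves at least the left side. For a feasible encoder, $H(T|X)$ is at most the deficit.

The *greedy encoder* of [1, Algorithm 1] repeatedly merges the two heaviest codewords until the budget is met, except that its last merge may join the two lightest. For $R\le H(X)$, its deficit is at most the binary entropy of the second largest source probability [1, proof of Theorem 2]. This leaves two questions. How far can the deficit be reduced? And how close does the two-stage design then come to the joint optimum? The second is posed in the conclusion of [1].

We answer both for all but a vanishing fraction of sources. Section 3 finds the exponent of the optimal deficit and shows that attaining it forces the encoder to be almost constant. Section 4 deduces that solving EBIM exactly gives no first-order improvement over the greedy encoder, and determines the trade-off between deficit and end-to-end value. Section 5 gives a lower bound for the Markov coding scheme of [1]. All proofs are in Appendix A.

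## 2 Related Work

**Entropy-bounded encoders and couplings.** The closest work is [1]. Bruno and Vaccaro give hardness and approximation results for deterministic EBIM [2], and greedy algorithms for contiguous partitions [3]. On our sources, the additive guarantees of [1] and [3] are at best inverse polynomial in $n$. Nguyen et al. [4] add common randomness and a classification constraint to MEC-B and treat Bernoulli marginals.

For the decoder problem, a one-bit approximation [5] has been followed by approximation schemes [6, 7]. Our upper bounds hold for every decoder, so progress on MEC cannot overcome them. The comparison of sorted surprisals in Theorem 5(1) is in the spirit of [5, 8]. We know of no earlier analysis of the exact EBIM optimum for typical sources.

**Random number partitioning.** Karmarkar, Karp, Lueker and Odlyzko [9] used second moments to show that random numbers can be split into two sets with exponentially close sums. Borgs, Chayes and Pittel [11] gave a finer analysis, and Lueker [10] studied the measure of the set of approximable targets. Our construction borrows both the second moment and this measure. Here the objective is nonlinear and the number of blocks is free, so the shape of the best partition is itself unknown.

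**Condensation and erasure.** Arenaza et al. [12] study condensation of probability vectors on a level set of entropy. Kolchinsky, Tracey and Van Kuyk [13] observed that trivial erasure encoders are among the optima of the information bottleneck in deterministic settings. In our setting the source is spread out, and a dominant codeword is forced on every optimizer.

## 3 Entropy-Bounded Information Maximization for Typical Sources

Unless stated otherwise, $p_X$ is uniform on the simplex of distributions on $n$ symbols, $R$ is chosen before $p_X$ is drawn, and $n\to\infty$. "With high probability" (w.h.p.) refers to the draw of $p_X$. Error terms may depend on quantities declared fixed, but never on the encoder.

### 3.1 The Optimal Deficit

The lightest fraction $u$ of the symbols has total probability close to
$$\Phi(u)=u+(1-u)\ln(1-u).$$
This function is a convex increasing bijection of $[0,1]$. It satisfies $u^2/2\le\Phi(u)\le u^2$, and $\Phi(u)\sim u^2/2$ as $u\to0$.

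**Theorem 1.** *Fix $c>0$ and let $c\le R\le(1-c)\ln n$. W.h.p.,*
$$\ln\frac1{\rho^*}=(1+o(1))\,\Phi^{-1}\!\Big(\frac R{\ln n}\Big)\,n\ln n,$$
*and a deterministic encoder attains the same exponent. In particular, for fixed $R>0$,*
$$\rho^*=\exp\!\big(-(1+o(1))\,n\sqrt{2R\ln n}\big).$$

The greedy guarantee is of order $(\ln n)^2/n$ for these sources. Theorem 1 shows how far it can be lowered, and that randomization does not improve the exponent.

### 3.2 The Shape of an Optimal Encoder

An encoder with a tiny deficit is close to a partition of the alphabet whose entropy is close to $R$. Many kinds of partition have entropy roughly $R$, and one expects the closest to be of the most numerous kind.

Letting a symbol of probability $p_i$ choose among $n^{1-o(1)}$ small blocks multiplies the number of partitions by $n^{1-o(1)}$. It costs about $p_i\ln n$ in entropy. The most numerous partitions thus spend the whole budget on the lightest symbols and leave the others together. The next theorem confirms the predicted dominant codeword.

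**Theorem 2.** *Fix $R>0$. W.h.p., every optimal encoder satisfies*
$$\max_t p_T(t)=1-(1+o(1))\frac R{\ln n}.$$
*This is extremal: for any source on $n$ symbols, $I(X;T)\ge R-o(1)$ implies $\max_t p_T(t)\le1-(1-o(1))R/\ln n$.*

## 4 Separate versus Joint Optimization

### 4.1 Fixed Rate

In this subsection, fix $R>0$ and an output distribution $p_Y$ on at least two symbols. Let $\alpha>0$ be its least probability.

**Theorem 3.** *W.h.p., the following hold.*

1. *The joint optimum is $\mathcal I_{\text{MEC-B}}(p_X,p_Y,R)=\mathcal I_{\text{EBIM}}(p_Y,R)+o(1)$, which has a positive limit.*
2. *Every optimal encoder, and also the greedy encoder, has*
$$V(T)=(1+o(1))\frac{R\ln(1/\alpha)}{\ln n}.$$
3. *Every feasible encoder with deficit $o(1/\ln n)$ has $V(T)\ge(1-o(1))R\ln(1/\alpha)/\ln n$.*

For example, take a one-bit budget and a fair binary output. Joint design conveys almost one bit, while the two-stage design with both stages solved exactly conveys $(1+o(1))/\log_2n$ bits. By part 3, the exact solution of EBIM is asymptotically the worst of its accurate solutions for the original problem.

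The loss grows continuously with the accuracy demanded of the encoder.

**Theorem 4.** *Fix $\theta\in(0,1)$. W.h.p.,*
$$\sup\{V(T):\ H(T)\le R,\ R-I(X;T)\le(\rho^*)^\theta\}=\mathcal I_{\text{EBIM}}\big(p_Y,(1-\theta^2)R\big)+o(1).$$

### 4.2 Rate Proportional to the Source Entropy

At higher rates the two-stage design keeps a constant fraction of the optimum. Typical sources attain the smallest possible fraction.

**Theorem 5.**

1. *For every source on $n\ge2$ symbols, every $p_Y$ and every $R\le H(X)$, each optimal encoder satisfies*
$$V(T)\ge\frac R{\ln n}\,\mathcal I_{\text{MEC-B}}(p_X,p_Y,R)-3.$$
2. *Fix $r\in(0,1)$, let $R=r\ln n$, and let $p_Y$ be uniform on $\lfloor n^r\rfloor$ symbols. W.h.p., $\mathcal I_{\text{MEC-B}}(p_X,p_Y,R)=R-o(1)$, while every optimal encoder has $V(T)=(r+o(1))R$.*

Since $\mathcal I_{\text{MEC-B}}\le R$, part 1 bounds the gap between separate and joint optimization by
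$$R(1-R/\ln n)+3\le\tfrac14\ln n+3.$$
By part 2 with $r=1/2$, almost every source has a gap of $(\tfrac14-o(1))\ln n$.

## 5 Application: Markov Coding Games with a Rate Limit

In a Markov coding game [14], an agent conveys a message through its trajectory in a Markov decision process. The rate-limited scheme of [1, Section 4] maintains the posterior of the message given the trajectory so far. At each step, the greedy encoder is applied to this posterior with budget $R$. The action is then drawn from a coupling of the code with a marginal policy $\pi(\cdot|s)$. State transitions and termination depend on the message only through the trajectory.

A dominant codeword limits this scheme as well. The following bound needs no random source.

**Theorem 6.** *Let the message be uniform with entropy $k\ge\ln2$, and suppose that all action probabilities under $\pi$ are at least $\alpha>0$. Let $\tau$ be the episode length. For any choice of couplings and any receiver, the scheme satisfies*
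$$\Pr[\text{correct decoding}]\le\frac{2\ln2}{k}+\frac{4R\,\mathbb E\tau}{\alpha k^2}.$$

The softmax policies of [1] satisfy the hypothesis on finite state and action spaces. For a fixed policy and rate, constant accuracy thus requires $\Omega(k^2)$ steps. The rate limit does not itself impose this cost. With two equally likely actions and $R=\ln2$, sending and playing one message bit per step follows the same marginal policy and takes only $k/\ln2$ steps for a binary message.

## 6 Conclusion

For a typical source at a fixed rate, the deficit guarantee of [1] can be improved to $\exp(-(1+o(1))n\sqrt{2R\ln n})$ and no further. The improvement does not help MEC-B, because the entire rate is spent on making the code entropy close to $R$. By Theorem 4, the joint optimum is recovered only by giving up almost all of this exponent.

Our typical-source results are asymptotic, and the construction behind Theorem 1 is not an efficient algorithm. They also leave open the behavior of structured sources, such as product distributions, which have measure zero in the simplex.

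## References

[1] M. R. Ebrahimi, J. Chen and A. Khisti. Minimum entropy coupling with bottleneck. *NeurIPS*, 2024. arXiv:2410.21666.

[2] R. Bruno and U. Vaccaro. NP-hardness and approximation algorithms for constrained entropy maximization. *IEEE Trans. Inf. Theory* 72(2):832–843, 2026.

[3] R. Bruno and U. Vaccaro. Constrained maximum entropy contiguous aggregations. arXiv:2608.25533, 2026.

[4] N. Nguyen, H. Tavakoli, A. Vuong, T. Nguyen and B. Bose. Cross-domain lossy compression via constrained minimum entropy coupling. arXiv:2605.09833, 2026.

[5] F. Cicalese, L. Gargano and U. Vaccaro. Minimum-entropy couplings and their applications. *IEEE Trans. Inf. Theory* 65(6):3436–3451, 2019.

[6] S. Compton. Efficient ε-approximate minimum-entropy couplings. arXiv:2509.19598, 2025.

[7] H. Wang. The approximation complexity of minimum-entropy and concave-cost couplings. arXiv:2612.12535, 2026.

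[8] Y. Y. Shkel and A. K. Yadav. Information spectrum converse for minimum entropy couplings and functional representations. *ISIT*, 2023.

[9] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

[10] G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12, 1998.

[11] C. Borgs, J. Chayes and B. Pittel. Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 2001.

[12] B. Arenaza, S. Risau-Gusman, I. Samengo and D. G. Hernández. Condensation transition in entropy-constrained probability spaces. arXiv:2605.08967, 2026.

[13] A. Kolchinsky, B. D. Tracey and S. Van Kuyk. Caveats for information bottleneck in deterministic scenarios. *ICLR*, 2019.

[14] S. Sokota et al. Communicating via Markov decision processes. *ICML*, 2022.

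## Appendix A: Mathematical Proofs

### A.1 Notation and Preliminary Lemmas

Write $L=\ln n$ and $\varphi(x)=-x\ln x$. We identify a deterministic encoder $g$ with a partition of the alphabet. Let $q(i)$ be the mass of the block containing $i$, let $\ell_i=\ln(1/q(i))$, and write $H(g)=H(g(X))=\sum_ip_i\ell_i$.

We realize the source as $p_i=W_i/S$, where the $W_i$ are independent standard exponential variables and $S=\sum_iW_i$. Except in Section A.2, symbols are relabeled so that $p_1<\dots<p_n$, and $P_j=\sum_{i\le j}p_i$.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the uniform variables $1-e^{-W_i}$, Chebyshev's inequality to $S$, and a union bound to $\max_iW_i$. For each fixed $b>0$, these give w.h.p.
$$np_i=-\ln(1-i/n)+O(n^{-1/3}),\qquad P_i=\Phi(i/n)+O(n^{-1/3})\qquad(i\le(1-b)n),\tag{2}$$
$$i/n-O(n^{-1/3})\le np_i\le3L\qquad(i\le n).\tag{3}$$

The two main lemmas use a deterministic parameter $u\in[bL^{-1/2},1-b]$ and the quantities
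$$M=\lfloor un\rfloor,\qquad\delta=\Phi(u),\qquad\lambda=\ln(un/L).$$
Then $\lambda=L-O(\ln L)$ and $n\ln L=o(\lambda M)$. By (2), $p_M=\Theta(u/n)$ and $\delta/p_M=\Theta(M)$.

For $x\in[0,\Lambda]^n$ and any index $j$, the numbers $x_i-\Lambda\mathbf 1_{i\le j}$ and $p_i-p_j$ never have opposite signs. Summing their products gives
$$\Big(\sum_ip_ix_i-\Lambda P_j\Big)-p_j\Big(\sum_ix_i-\Lambda j\Big)=\sum_i|x_i-\Lambda\mathbf 1_{i\le j}|\,|p_i-p_j|\ \ge0.\tag{4}$$

**Lemma 1.** *For a fixed source, the maximum in EBIM is attained and is continuous in $R\ge0$.*

*Proof.* Fix the posteriors $p_{X|T=t}$ of an encoder and vary their weights, preserving $p_X$ and $H(X|T)$. There are $n+1$ linear constraints, so the concave function $H(T)$ is minimized at a vertex with at most $n+1$ positive weights. Hence $n+1$ codewords suffice, and compactness gives attainment and right continuity.

For left continuity, replace $T$ by its most likely value with a small independent probability. This changes $I(X;T)$ continuously, and it strictly lowers $H(T)$ unless $T$ is constant. ∎

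**Lemma 2 (rounding).** *Let $T$ be feasible with deficit at most $\varepsilon\le1/2$, and put $\varepsilon'=\varepsilon+h(\varepsilon)+\varepsilon L$. There is a deterministic encoder $G=g(X)$ with*
$$\Pr[T\ne G]\le\varepsilon,\qquad|H(g)-R|\le\varepsilon',\qquad H(T|G)\le\varepsilon'.$$
*In particular, every decoder satisfies $I(X;Y)\le I(G;Y)+\varepsilon'$.*

*Proof.* Let $g(x)$ be a most likely value of $T$ given $X=x$. The entropy of a distribution is at least one minus its largest probability. Hence $\Pr[T\ne G]\le H(T|X)\le\varepsilon$.

Conditioning on the indicator of $T\ne G$ shows that $H(G|T)$ and $I(X;T|G)$ are both at most $h(\varepsilon)+\varepsilon L$. The three bounds now follow from
$$I(X;T)-I(X;T|G)\le H(G)\le H(T)+H(G|T),\qquad H(T|G)=H(T|X)+I(X;T|G).$$
Finally, $I(X;Y)\le I(T;Y)\le I(G;Y)+H(T|G)$. ∎

We always apply Lemma 2 with $\ln(1/\varepsilon)=O(nL)$, so that $\ln(1/\varepsilon')\ge\ln(1/\varepsilon)-O(L)$.

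### A.2 Constructing a Partition with Entropy Close to the Budget

**Lemma 3.** *Fix $b,c>0$ and a positive probability vector $v=(v_1,\dots,v_d)$. Suppose that*
$$h(\delta)+\delta(\lambda+1)+(1-\delta)H(v)\le R\le(1-c)L.$$
*W.h.p. there is a partition $g$ with*
$$0\le R-H(g)\le\exp(-\lambda M+O(M))$$
*that refines a partition with masses $(\delta,(1-\delta)v_1,\dots,(1-\delta)v_d)+o(1)$.*

*Proof.* We use the unsorted weights and write $W(B)=\sum_{i\in B}W_i$. Reserve $\lfloor n^{0.9}\rfloor$ fixed disjoint pairs of symbols. Let $\mathcal F$ be generated by the unreserved weights and the sum of each reserved pair. Everything chosen in Steps 1 and 2, as well as $S$, is $\mathcal F$-measurable.

Let $\gamma=-\ln(1-u)=O(u)$ and $s=\lceil L\rceil$. Call an unreserved symbol *light* if its weight is at most $\gamma$. Drop fewer than $s$ light symbols, chosen by index, to obtain a set $A_0$ of size $ms$ for an integer $m$. We have $\Pr[W_i\le\gamma]=u$ and $\mathbb E[W_i;W_i\le\gamma]=\delta$. So w.h.p.
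$$ms=un+O(n^{0.9}),\qquad\ln m=\lambda+O(1/L),\qquad W(A_0)/S=\delta+O(n^{-0.1}).$$

Let $\mathcal G$ be the set of partitions of $A_0$ into blocks of size $s$. Then $|\mathcal G|\ge(m!)^{s-1}\ge\exp(\lambda M-O(M))$. Put
$$F(g)=\sum_{B\in g}\varphi(W(B)),\qquad\eta=e^{L^4}/|\mathcal G|\le\exp(-\lambda M+O(M)).$$

**Step 1: the intervals $[F(g),F(g)+\eta]$ cover a set of substantial measure.** Condition on which symbols are light. The weights in $A_0$ are then independent and identically distributed on $[0,\gamma]$, with density at most $1/u$.

Fix $g,g'\in\mathcal G$, and let $B_i,B_i'$ be their blocks containing $i$. Say that $i$ is *moved* if $B_i\ne B_i'$. Suppose that more than $4s^2$ symbols are moved. The sets $N_i=B_i\cup B_i'$ have size at most $2s$, and $j\in N_i$ exactly when $i\in N_j$. So there are moved symbols $i,j$ with $N_i\cap N_j=\emptyset$.

Let $\Delta_i=W(B_i)-W(B_i')$, and define $\Delta_j$ likewise. These two variables are independent and have densities at most $1/u$. Neither depends on $W_i$ or $W_j$. As a function of $W_i$, the difference $F(g)-F(g')$ has derivative $\ln(W(B_i')/W(B_i))$. This derivative has constant sign and absolute value at least $|\Delta_i|/(s\gamma)$. The same holds for $j$.

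Integrate first over $W_i$ when $|\Delta_i|\ge|\Delta_j|$, and over $W_j$ otherwise. This gives
$$\Pr[|F(g)-F(g')|\le\eta]\le\frac{2\eta s\gamma}u\,\mathbb E\frac1{\max(|\Delta_i|,|\Delta_j|)}\le\frac{2\eta s\gamma}u\int_0^\infty\min\Big(1,\frac4{u^2t^2}\Big)dt=O(L^2\eta).$$

For each $g$, at most $(n+1)^{4s^2}(4s^2)^{4s^2}\le e^{L^4}=\eta|\mathcal G|$ partitions $g'$ move $4s^2$ or fewer symbols. By Markov's inequality, w.h.p. at most $L^3\eta|\mathcal G|^2$ ordered pairs, including equal pairs, satisfy $|F(g)-F(g')|\le\eta$.

Each $F(g)$ is a sum of at most $n$ independent terms bounded by $L^2$ in absolute value, and its mean $\mu$ does not depend on $g$. By the inequalities of Chebyshev and Markov, w.h.p. at least half of the partitions satisfy $|F(g)-\mu|\le n^{0.6}$.

Let $\chi$ be the sum of the indicators of $[F(g),F(g)+\eta]$ over those partitions. Then
$$\int\chi\ge\eta|\mathcal G|/2,\qquad\int\chi^2\le L^3\eta^2|\mathcal G|^2.$$
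By Cauchy–Schwarz, the set $\{\chi>0\}$ has measure at least $1/(4L^3)$. It is covered by at most $3n^{0.6}$ unit intervals. Its intersection $\mathcal A$ with one of them, say $[y,y+1]$, therefore has measure at least $n^{-0.7}$. Fix $g_*\in\mathcal G$ with $|F(g_*)-y|\le1$.

**Step 2: coarse adjustment.** For a partition $f$ of the complement of $A_0$, define
$$Q(f)=SR+\varphi(S)-\sum_{B\in f}\varphi(W(B)).$$
For every $g\in\mathcal G$ we have
$$S\,(R-H(g\cup f))=Q(f)-F(g).\tag{5}$$
It thus suffices to find a suitable $f$ with $Q(f)\in\mathcal A$.

Start with $d$ blocks of masses $(1-\delta)v_j+O(n^{-0.1})$, with all reserved symbols in the first. This is possible w.h.p., because the reserved mass is $O(n^{-0.1})$ and each other symbol has mass $O(L/n)$. For this initial partition $f_0$,
$$H(g_*\cup f_0)\le h(\delta)+(1-\delta)H(v)+\delta\lambda+o(\delta)\le R-\delta/2.$$
Hence $Q(f_0)\ge y+2$ by (5).

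Choose a constant $K\ge\max(1,\ln(1/b))$ with $\mathbb E[W_i;W_i\le K]>1-c/2$. Note that $K\ge\gamma$. One at a time, turn the unreserved symbols outside $A_0$ of weight at most $K$ into singletons. If this is done for all of them, then w.h.p. a mass of at least $1-c/2$ lies in blocks of $g_*\cup f$ of weight at most $sK$. The entropy is then at least $(1-c/2)\ln(S/(sK))>R+1$, so $Q(f)<y$.

Splitting a weight $w\le K$ from a block of weight $z$ lowers $Q$ by
$$\psi_z(w)=z\,h(w/z)\le K\ln(eS/K)\le2KL-2.$$
Stop just before $Q$ first falls below $y+2$. The resulting partition satisfies $y+2\le Q(f)\le y+2KL$.

**Step 3: fine adjustment.** The block of $f$ containing the reserved symbols has weight $z\in[n^{0.9},2n]$ w.h.p. On $[1/n,4K]$, the function $\psi_z$ is increasing, with derivative $\ln((z-w)/w)\le3L$. Its range there contains $[1,2KL]$, and hence contains $Q(f)-\mathcal A$. The set
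$$\mathcal W=\{w\in[0,4K]:\ Q(f)-\psi_z(w)\in\mathcal A\}$$
therefore has measure at least $n^{-0.7}/(3L)$.

W.h.p., $\Omega(n^{0.9})$ reserved pairs have their sum in $[4K,5K]$. Given $\mathcal F$, the first weights of these pairs are independent, and each is uniform between zero and its pair sum. Each lies in $\mathcal W$ with probability at least $n^{-0.7}/(15KL)$, so w.h.p. one of them does.

Make that symbol a singleton, obtaining $f'$ with $Q(f')\in\mathcal A$. Some $g\in\mathcal G$ has $0\le Q(f')-F(g)\le\eta$. By (5), the partition $g\cup f'$ is as required. ∎

### A.3 Which Partitions Can Come Close to the Budget

Given a partition $g$, let $A$ be the complement of a heaviest block, and let $a$ be the mass of $A$. Define
$$x_i=\min\{\ln(a/q(i)),\lambda\}\quad(i\in A),\qquad x_i=0\quad(i\notin A).$$
Then
$$0\le x_i\le\min(\ell_i,\lambda),\qquad\sum_ip_ix_i\le H(g)-h(a).\tag{6}$$

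**Lemma 4.** *Fix $b,c>0$ and let $R\ge c$. W.h.p., every partition with $|H(g)-R|\le e^{-2n}$ satisfies*
$$\ln\frac1{|H(g)-R|}\le\sum_ix_i+O\big(\min\{n\ln L,\ M(1+a/\delta)\}\big).$$

*Proof.* **Step 1: at most two blocks.** One block gives $H(g)=0$, which is excluded. Before sorting, the mass of a fixed nonempty proper subset has a beta density bounded by $n$. Since $h''\le-4$, the set $\{t:|h(t)-R|\le e^{-2n}\}$ has length at most $2e^{-n}$. So some two-block partition qualifies with probability at most $2^n\cdot2ne^{-n}\to0$.

**Step 2: a fixed partition with at least three blocks.** We claim that every such partition of the sorted indices satisfies
$$\Pr[|H(g)-R|\le\eta]\le4\pi n^4\eta\qquad(\eta>0).\tag{7}$$

We use Rényi's representation of order statistics. Put $D_j=(n-j+1)(p_j-p_{j-1})$, with $p_0=0$. This is a linear bijection from the ordered simplex onto the simplex, so $D$ is uniform on the simplex. Moreover $p=\sum_jD_jU_j$, where $U_j$ is the uniform distribution on $\{j,\dots,n\}$.

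Take the largest index of each block, and let $j_1>j_2>j_3$ be the three largest of these. Call the masses of the corresponding blocks $q_1,q_2,q_3$. The images of $U_{j_1},U_{j_2},U_{j_3}$ under $g$ are supported on these blocks and have the form
$$(1,0,0),\qquad\Big(*,\frac1{n-j_2+1},0\Big),\qquad\Big(*,*,\frac1{n-j_3+1}\Big).$$
Condition on all other $D_j$, and let $\sigma=D_{j_1}+D_{j_2}+D_{j_3}$. Then $(q_2,q_3)$ is uniform on a triangle of area at least $\sigma^2/(2n^2)$. The sum $q_1+q_2+q_3$ and all other block masses are fixed.

As a function of $(q_2,q_3)$, the entropy has Hessian at most minus the identity. Along any ray from its maximizer in the triangle, its derivative at distance $t$ is therefore at most $-t$. On each ray, the integral of $t\,dt$ over the set where $|H(g)-R|\le\eta$ is thus at most $2\eta$. By polar coordinates, this set has area at most $4\pi\eta$, and hence conditional probability at most $8\pi n^2\eta/\sigma^2$.

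Finally, $\sigma\sim\mathrm{Beta}(3,n-3)$, so $\mathbb E\sigma^{-2}=(n-1)(n-2)/2$. This proves (7).

**Step 3: a weighted union bound.** Consider a partition with at least three blocks, one of which is marked. Let $A$ be the complement of the marked block. Suppose that $A$ has $k$ symbols, in blocks of sizes $n_1,\dots,n_m$. Put $J=\sum_{i\in A}i/M$ and assign the deterministic weight
$$w=w_1w_2,\qquad w_1=\tfrac12\big(2^{-n}+e^{-M-J}\big),\qquad w_2=2^{-k}\,m!\prod_j(n_j/k)^{n_j}.$$

The weights $w_1$ sum to at most one over all sets $A$, since $\prod_i(1+e^{-i/M})\le e^M$. For fixed $A$, the weights $w_2$ also sum to at most one. Indeed, the factor $m!$ orders the blocks, there are fewer than $2^k$ ordered lists of sizes, and each list contributes $2^{-k}$ times a multinomial probability.

By (7), with probability at least $1-4\pi/n$, all these marked partitions satisfy $|H(g)-R|>w/n^5$. It remains to bound $\ln(1/w)$ when the marked block is a heaviest one.

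Let $q_1,\dots,q_m$ now be the masses of the blocks in $A$. Apply Gibbs' inequality with the probability vector $\frac12(q_j/a+1/m)$:
$$\sum_jn_j\ln\frac k{n_j}\le k\ln2+\sum_{i\in A}\min\Big\{\ln\frac a{q(i)},\ln m\Big\}\le k\ln2+\sum_ix_i+k(\ln m-\lambda)_+.$$
With $C=k(\ln m-\lambda)_+-\ln m!$, this yields
$$\ln(1/w)\le\sum_ix_i+\min\{n\ln2,M+J\}+(2k+1)\ln2+C.\tag{8}$$

If $m\le e^\lambda$, then $C\le0$. Otherwise put $t=me^{-\lambda}\in(1,L/u]$. Then $C\le n\ln t=O(n\ln L)$. We also have $\ln m!\ge m(\lambda-1)\ge mL/2\ge tM/2$, so
$$C\le k\sqrt t-\frac{tM}2\le\frac{k^2}{2M}\le J.$$
In both cases, $k\le M/2+k^2/(2M)\le M/2+J$. The terms after $\sum_ix_i$ in (8) are therefore at most $O(\min\{n\ln L,M+J\})$.

By (3) and $\delta\le u^2$,
$$J\le\frac{n^2a+O(n^{5/3})}M=O\big(M(1+a/\delta)\big).$$
The remaining term $\ln n^5$ is $O(M)$, and the lemma follows. ∎

### A.4 Proof of Theorem 1

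Uniformly for $u\in[bL^{-1/2},1-b]$, we have $h(\delta)+\delta(\lambda+1)=\Phi(u)(L+O(\ln L))$. If $b$ is small enough in terms of $c$, continuity lets us choose $u$ in this range with
$$h(\delta)+\delta(\lambda+1)=R.\tag{9}$$
Then $\delta=(1+o(1))R/L$. Since $\Phi^{-1}$ is increasing and concave and vanishes at zero, $u=(1+o(1))\Phi^{-1}(R/L)$.

Lemma 3 with $v=(1)$ gives a feasible deterministic encoder with deficit at most $\exp(-\lambda M+O(M))$. Thus
$$\ln(1/\rho^*)\ge\lambda M-O(M)=(1-o(1))unL.\tag{10}$$

Conversely, let $|H(g)-R|\le e^{-2n}$. By (2) and (9), $H(g)-\lambda P_M=h(\delta)+O(\delta)$. Apply (4) with $\Lambda=\lambda$ and $j=M$, and then use (6):
$$\sum_ix_i\le\lambda M+\frac{h(\delta)-h(a)}{p_M}+O(M).$$
Lemma 4 now gives
$$\ln\frac1{|H(g)-R|}\le\lambda M+\frac{h(\delta)-h(a)}{p_M}+O\big(\min\{n\ln L,\ M(1+a/\delta)\}\big).\tag{11}$$

Since $h(\delta)/p_M=O(M\ln L)$, the right side is at most $(1+o(1))unL$. For any fixed $\xi>0$, a feasible encoder with deficit at most $\exp(-(1+\xi)unL)$ would round by Lemma 2 to a partition violating this bound. Together with (10), this proves the theorem. The formula for fixed $R$ follows from $\Phi(u)\sim u^2/2$. ∎

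### A.5 Proof of Theorem 2

Keep $u$ from (9). For fixed $R$ we have $u=\Theta(L^{-1/2})$. Let $T$ be optimal, and let $g$ be its rounding. By (10) and Lemma 2,
$$\ln\frac1{|H(g)-R|}\ge\lambda M-O(M).$$
Compare this with (11) and multiply by $p_M=\Theta(u/n)$. Since $Mp_M=\Theta(\delta)$,
$$h(a)\le h(\delta)+O\big(\min\{u\ln L,\ \delta+a\}\big).$$

The first term in the minimum gives $h(a)=o(1)$. The heaviest block has mass $1-a\ge e^{-H(g)}\ge e^{-R-1}$, so $a=o(1)$.

Now $a=o(h(a))$ and $\delta=o(h(\delta))$, so the second term gives $h(a)\le(1+o(1))h(\delta)$. For each fixed $t>1$ we have $h(t\delta)/h(\delta)\to t$. Hence $a\le(1+o(1))\delta$. Since $\Pr[T\ne g(X)]=o(\delta)$,
$$1-\max_tp_T(t)\le(1+o(1))R/L.$$

For the reverse inequality, take any encoder of any source on $n$ symbols, and put $a'=1-\max_tp_T(t)$. Conditioning on whether $T$ takes its most likely value gives $I(X;T)\le h(a')+a'L$. Either $a'>2R/L$, or $h(a')=o(1)$. In both cases, $I(X;T)\ge R-o(1)$ implies $a'\ge(1-o(1))R/L$. ∎

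### A.6 Proof of Theorem 3

**Lemma 5.**

1. *If $T$ has a value of probability $1-a>0$, and all probabilities of $Y$ are at least $\alpha$, then*
$$I(T;Y)\le a\ln\frac1\alpha+\frac{a^2}{(1-a)\alpha}\qquad\text{and}\qquad I(T;Y)\le\frac{2a}\alpha.$$
2. *For any source, the greedy encoder has a codeword of probability $1-a>0$ with $a\,(H(X)-\ln2)\le R$.*

*Proof.* (1) Write $I(T;Y)=\sum_tp_T(t)D(p_{Y|T=t}\|p_Y)$. Each divergence is at most $\ln(1/\alpha)$. Let $\nu_0$ be the law of $Y$ given the distinguished value, and $\nu_1$ its law given the complement. Then $(1-a)(\nu_0-p_Y)=-a(\nu_1-p_Y)$, so
$$(1-a)D(\nu_0\|p_Y)\le(1-a)\chi^2(\nu_0\|p_Y)=\frac{a^2}{1-a}\chi^2(\nu_1\|p_Y)\le\frac{a^2}{(1-a)\alpha}.$$
This proves the first bound, which implies the second when $a\le1/2$. When $a>1/2$, use $I(T;Y)\le\ln(1/\alpha)$.

(2) One block of the greedy partition consists of the heaviest symbols. The other symbols, of total mass $a$, are singletons apart from at most one pair. They are the lightest symbols, so their average surprisal is at least $H(X)$. Merging the pair loses at most $a\ln2$ in entropy. Thus $R\ge H(T)\ge aH(X)-a\ln2$. ∎

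*Part 3.* Let $T$ be feasible with deficit $o(1/L)$. There is an event $E$ determined by $T$ whose probability $\beta$ satisfies $(1-o(1))R/L\le\beta\le2/3$. If the most likely codeword has probability at least $1/3$, take its complement and use Theorem 2. Otherwise, collect codewords until their mass reaches $1/3$.

Let $y_0$ have probability $\alpha$. If $\beta\le\alpha$, couple so that $E\subseteq\{Y=y_0\}$, which gives $I(T;Y)\ge\beta\ln(1/\alpha)$. If $\beta>\alpha$, couple so that $\{Y=y_0\}\subseteq E$, which gives $I(T;Y)\ge\alpha\ln(3/2)$. The claim follows from (1).

*Part 2.* By (3), $H(X)\ge L-\ln(3L)$, and the greedy deficit is $O(L^2/n)$. Part 3 therefore gives the lower bound for the greedy encoder and for all optimal encoders. By Lemma 5(2) and Theorem 2, each of them has a codeword of probability at least $1-(1+o(1))R/L$. Lemma 5(1) and (1) give the matching upper bound.

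*Part 1.* Every feasible chain has $I(X;Y)\le I(T;Y)\le\mathcal I_{\text{EBIM}}(p_Y,R)$. The matching lower bound follows from Lemma 1 by letting $\theta\to0$ in Theorem 4, whose proof does not use Theorem 3. The limit is positive, because signaling the event $Y=y_0$ with a small enough probability is feasible and informative. ∎

### A.7 Proof of Theorem 4

*Upper bound.* Let $T$ be feasible with deficit at most $(\rho^*)^\theta$, and let $G=g(X)$ be its rounding. Apply Theorem 1, Lemma 2 and Lemma 4, with $u$ as in (9). They give
$$\sum_ix_i\ge(\theta-o(1))\,n\sqrt{2RL}.$$

Call a block *small* if its mass is below $1/L$. Symbols in the other blocks have $x_i\le\ell_i\le\ln L$, so they contribute $o(n\sqrt L)$ to this sum. Set their coordinates to zero, and apply (4) with $\Lambda=L$ and $j=\lfloor\theta n\sqrt{2R/L}\rfloor$. By (2), $LP_j=\theta^2R+o(1)$ and $p_j=O(1/(n\sqrt L))$. Hence
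$$\sum_{i\text{ in small blocks}}p_i\ell_i\ \ge\sum_{i\text{ in small blocks}}p_ix_i\ \ge\ \theta^2R-o(1).$$

The small blocks have total mass at most $H(g)/\ln L=o(1)$. Merging them into one block thus gives a variable $G'$ with $H(G')\le(1-\theta^2)R+o(1)$. The output alphabet is fixed, so $I(G;Y|G')=o(1)$. Every decoder therefore satisfies
$$I(X;Y)\le I(G';Y)+o(1)\le\mathcal I_{\text{EBIM}}(p_Y,H(G'))+o(1).$$
Lemma 1 completes the upper bound.

*Lower bound.* Fix $\theta<\theta'<\theta''<1$. Let $(Y,Z)$ attain $\mathcal I_{\text{EBIM}}(p_Y,(1-\theta''^2)R)$, and let $v$ be the law of $Z$. Take $u=\theta'\sqrt{2R/L}$. Then $h(\delta)+\delta(\lambda+1)\to\theta'^2R$, so Lemma 3 applies for large $n$. It gives a feasible partition whose deficit is at most
$$\exp\big(-(\theta'-o(1))\,n\sqrt{2RL}\big)\le(\rho^*)^\theta.$$

Since $\delta\to0$, some function $Z'$ of its code has law $v+o(1)$. The decoder changes $Z'$ with probability $o(1)$ to make its law exactly $v$, and then applies $p_{Y|Z}$. The output has law $p_Y$, and
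$$I(X;Y)\ge I(Z';Y)=\mathcal I_{\text{EBIM}}(p_Y,(1-\theta''^2)R)+o(1).$$
Let $\theta''\downarrow\theta$ and use Lemma 1. ∎

### A.8 Proof of Theorem 5

*Part 1.* For a finite random variable $Z$, put $\imath_Z=\ln(1/p_Z(Z))$ and $\beta(Z)=\mathbb E\min(\imath_Z,L)$. Let $Z'$ merge all values with $\imath_Z>L$ into one. In any coupling of $Z$ with $X$,
$$I(X;Z)\le H(Z')+L\Pr[\imath_Z>L]\le\beta(Z)+1/e.$$
The greedy guarantee shows that an optimal encoder has deficit at most $\ln2$. Therefore
$$H(T|X)\le\ln2,\qquad\beta(T)\ge R-\ln2-1/e,\qquad\beta(Y)\ge\mathcal I_{\text{MEC-B}}-1/e.$$

Lay out the probabilities of $T$ as intervals of $[0,1]$ in decreasing order, and do the same for $Y$. Couple the two variables through one uniform point. Each nonempty intersection of two intervals begins where one of them begins, and we charge it to that interval. No interval is charged twice. So the sum of $\min(p_T(t),p_Y(y))$ over the support of the coupling is at most $2$.

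Gibbs' inequality now gives $H(T,Y)\le\mathbb E\max(\imath_T,\imath_Y)+\ln2$. It follows that
$$I(T;Y)+\ln2\ \ge\ \mathbb E\min(\imath_T,\imath_Y)\ \ge\ \frac{\mathbb E[\min(\imath_T,L)\min(\imath_Y,L)]}L\ \ge\ \frac{\beta(T)\beta(Y)}L.$$
The last step is Chebyshev's integral inequality, as both factors are nondecreasing in the uniform point. Using (1), $\beta(Y)\le L$ and $R\le L$, we obtain
$$V(T)\ge\frac RL\,\mathcal I_{\text{MEC-B}}-3\ln2-\frac2e\ \ge\ \frac RL\,\mathcal I_{\text{MEC-B}}-3.$$

*Part 2.* Let $N=\lfloor n^r\rfloor$. Lay out the source on $[0,1]$, cut $[0,1]$ into $N$ equal intervals, and let $T=Y$ be the index of the interval. By (3), fewer than $N$ source symbols are cut, each into two pieces. So $H(Y|X)\le(3NL/n)\ln2=o(1)$, and $\mathcal I_{\text{MEC-B}}=R-o(1)$. Part 1 then gives $V(T)\ge(r-o(1))R$ for every optimal encoder.

For the upper bound, take $u$ from (9). Then $u=\Theta(1)$, $P_M=r+o(1)$ and $R=\lambda P_M+O(1)$. Let $G=g(X)$ be the rounding of an optimal encoder. By (10), Lemmas 2 and 4, and (6),
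$$\sum_ix_i\ge\lambda M-O(n\ln L),\qquad\sum_ip_ix_i\le\lambda P_M+O(1).$$
Identity (4) therefore gives
$$\sum_{i\le M}(\lambda-x_i)(p_M-p_i)=O(\ln L).$$

Put $\xi=L^{-1/2}$. By (2) and the convexity of $-\ln(1-t)$, indices $i\le(1-\xi)M$ have $p_M-p_i\ge\xi p_i/2$. The other indices up to $M$ have total mass $O(\xi)$. Hence
$$\sum_{i\le M}p_i\ell_i\ge\sum_{i\le M}p_ix_i\ge\lambda P_M-O(\xi^{-1}\ln L+\xi L)=R-o(L).$$
Since $H(g)=R+o(1)$, Gibbs' inequality gives
$$(1-P_M)\,H(G\mid X>M)\le\sum_{i>M}p_i\ell_i=o(L).$$
Conditioning on whether $X\le M$ shows that $I(G;Y)\le\ln2+P_M\ln N+o(L)=(r+o(1))R$. Lemma 2 transfers this bound to $V(T)$. ∎

### A.9 Proof of Theorem 6

We may assume that $\mathbb E\tau<\infty$. Let $H_t$ be the entropy of the message posterior after $t$ steps, so that $H_0=k$. Condition on a trajectory that has not ended by time $t$.

By Lemma 5(2), the next code has a value of probability $1-a$ with $a(H_t-\ln2)\le R$. The next state carries no information about the message beyond the action. By data processing and Lemma 5(1), the conditional expectation of $H_t-H_{t+1}$ is at most $2a/\alpha$.

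The function $\Psi(x)=(x-\ln2)_+^2$ is convex. Its tangent at $H_t$ gives
$$\mathbb E[\Psi(H_{t+1})\mid\text{trajectory up to }t]\ \ge\ \Psi(H_t)-2(H_t-\ln2)_+\frac{2a}\alpha\ \ge\ \Psi(H_t)-\frac{4R}\alpha.$$
Sum over the steps of the episode. Since $\Psi(H_t)\le k^2$, bounded convergence yields
$$\mathbb E\Psi(H_\tau)\ge(k-\ln2)^2-\frac{4R\,\mathbb E\tau}\alpha.$$

Let $P_e$ be the receiver's error probability given the final trajectory. Fano's inequality gives $H_\tau\le\ln2+kP_e$, so $\Psi(H_\tau)\le k^2P_e$. Therefore
$$\mathbb EP_e\ge1-\frac{2\ln2}k-\frac{4R\,\mathbb E\tau}{\alpha k^2}.$$
∎
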